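# Tight Conditional Lower Bounds for Minimax Location on a Network

Claude

*Autonomous unpublished manuscript*

One facility can be located on a network with $n$ nodes and $m$ edges, so as to minimize the largest of given increasing functions of travel distance, in about $mn$ steps. Under either the strong exponential time hypothesis or the 3-uniform hyperclique hypothesis, this bound is shown to have the best possible exponent at every edge density, even for identity costs. Under the second hypothesis, no procedure takes $O(n^{2-\varepsilon})$ steps even on networks that become forests when 27 nodes are deleted. The known bounds of about $m^2n$ for two facilities (under either hypothesis) and $m^3n^{3/2}$ for three (under the second) are also shown to have the best possible exponents.

Key words: Absolute center; computational complexity; facility location; minimax; networks; spanning trees.

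## 1. Introduction

A facility serving a transportation network may be restricted to the nodes, or it may be allowed anywhere along the edges. The minimax problem with the second kind of location is the absolute center problem of Hakimi [14]. Dearing [12] let the cost of travel be any continuous increasing function of distance. He solved the problem on a tree by a bound computed from pairs of existing facilities, and described the solutions on a general network through its spanning trees. He left open the question of an efficient procedure for general networks.

Kariv and Hakimi [17] gave such procedures for identity and linear costs. With $n$ nodes and $m$ edges they take $mn$ steps, up to logarithmic factors, and this exponent has not been improved. Two questions therefore remain. Can the exponent be lowered? Does the fast solution for trees extend to networks that are close to trees?

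When the facility is restricted to the nodes, both questions have positive answers. Alman and Vassilevska Williams [3] recently computed all distances in $O(n^{3-\delta})$ steps, for some $\delta>0$ and polynomially bounded integer lengths. This solves the node problem on dense networks in the same time. On networks of bounded treewidth, the node problem with identity costs takes $n^{1+o(1)}$ steps [2], [9]. The same is true of the diameter and the mean distance, even when all points of the edges are counted [8].

This paper shows that, under standard hypotheses of complexity theory, both answers are negative for the absolute center. The hypotheses are stated in section 2.

- Under the 3-uniform hyperclique hypothesis, the problem requires $n^{2-o(1)}$ steps on networks obtained by adding 27 nodes, with their edges, to a forest (Property 2). These networks have treewidth at most 28.
- Under that hypothesis or the strong exponential time hypothesis, it requires $(mn)^{1-o(1)}$ steps at every edge density (Property 3).

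Both bounds hold for identity costs, and so they also apply to finding a spanning tree of minimum diameter [15]. Property 3 further gives the exact exponent for two new facilities under either hypothesis, and for three under the hyperclique hypothesis. For four or more facilities a gap remains.

Faster procedures for linear costs are known on trees [20] and on cactus networks [5]. For $p\ge2$ new facilities, Tamir [23] improved the bounds of [17], and Bhattacharya and Shi [6] obtained $m^pn^{p/2}$, up to logarithmic factors, by reduction to Klee's measure problem. Earlier lower bounds concern other versions of the problem. The node problem is treated in [1], [2] and [21]; the quadratic bound of [2] needs treewidth growing faster than $\log n$, and the cubic bound of [1] rests on a hypothesis refuted in [3]. Centers in Euclidean space are treated in [7].

Several ideas below come from earlier work. Passing information through a small set of connecting nodes is the device of [2]. Barequet and Har-Peled [4] related translations of sets of intervals to the 3SUM problem. The representation of constraints by boxes is due to Chan [10], and the arrangement of digits used for three facilities is Künnemann's [18], as formalized in [13]. The new elements are Lemma 1, which lets the choice of an edge and the position along it carry independent parts of a search, and the change of variables in section 3, which uses a Reed-Solomon code [22] to keep the number of connecting nodes fixed.

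## 2. Formulation and Analysis

Let $N$ be a connected network with $n$ nodes and $m$ edges of positive length, without loops or parallel edges. Every point of an edge is a possible location, and $d(x,y)$ is the length of a shortest path between points $x$ and $y$. Existing facilities $a_i$ occupy distinct nodes, and each has a continuous, strictly increasing cost function $f_i$ on $[0,\infty)$. For fixed $p$, problem $PN(p)$ is to choose a set $X$ of at most $p$ points of $N$ minimizing

$$f(X)=\max_i f_i\Big[\min_{x\in X}d(x,a_i)\Big].$$

Thus $PN(1)$ is problem $PN$ of [12]. In the *identity case*, every node is an existing facility and every $f_i$ is the identity. The *feedback number* of $N$ is the least number of nodes whose deletion leaves a forest.

We first record the upper bound to be matched. It is a direct extension of [17] and [6] to nonlinear costs. An evaluation of $f_i$, $f_i^{-1}$ or $(f_i^{-1}+f_j^{-1})^{-1}$, including the test that the argument lies in the domain, counts as one step.

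PROPERTY 1: *Problem $PN(p)$ can be solved in $O(m^pn^{\max\{1,p/2\}}\log^2n)$ expected steps.*

PROOF: Compute the distances between nodes in $O(mn+n^2\log n)$ steps.

Suppose one facility is placed optimally on an edge $uv$ of length $\ell$, for some subset of the $a_i$. If it is at an end of the edge, its value is $f_i[d(a_i,u)]$ or $f_i[d(a_i,v)]$ for some $i$. Otherwise one of the facilities of greatest cost is reached through $u$ and one through $v$, since a small move would else be an improvement. The value is then

$$(f_i^{-1}+f_j^{-1})^{-1}[d(a_i,u)+\ell+d(v,a_j)]$$

for some $i$ and $j$. There are thus $O(n^2)$ candidate values on each edge. Assigning each $a_i$ to its nearest new facility shows that the optimum of $PN(p)$ is one of these $O(mn^2)$ candidates.

At a given level $\lambda$, the points of an edge at which the cost of $a_i$ exceeds $\lambda$ form an interval. For a given $p$-tuple of edges, the placements at which this cost exceeds $\lambda$ therefore form a box. The level is attainable on these edges exactly when the boxes fail to cover the product of the edges. Replace the interval ends, and the gaps between them, by consecutive unit intervals. The test then becomes the computation of the volume of a union of at most $n$ boxes in $R^p$. This takes $O(n\log n)$ steps for $p\le2$ and $O(n^{p/2})$ steps for $p\ge3$ [11].

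For $p\ge2$, sort the candidates and use binary search, testing all $m^p$ tuples at each level. Since $m\ge n-1$, the sorting is within the stated bound. An uncovered point for the final tuple is found by bisection.

For $p=1$, examine the edges in random order. Test each in $O(n\log n)$ steps for a point strictly better than the best so far. Only when there is one, solve the problem on that edge by binary search among its candidates, in $O(n^2\log n)$ steps. The expected number of edges so solved is $O(\log m)$. This completes the proof.

The lower bounds use the following problem. There are $G$ variables with values in $\{0,\dots,q-1\}$ and a list of *forbidden patterns*, each of which assigns values to a nonempty set of at most $h$ variables. Problem $C(G,h)$ asks whether some assignment to all the variables contains no forbidden pattern. The numbers $G$ and $h$ are fixed while $q$ grows, so the list has $O(q^h)$ entries. Problem $C(G,2)$ is that of finding a clique in a $G$-partite graph, and $C(G,3)$ is the corresponding problem for 3-uniform hypergraphs.

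We consider two hypotheses. Both refer to randomized algorithms with bounded error on a word RAM.

**(H)** *The 3-uniform hyperclique hypothesis* [19]. For no $G>3$ and $\delta>0$ can $C(G,3)$ be solved in $O(q^{G-\delta})$ steps.

**(S)** *The strong exponential time hypothesis* [16]. For every $\delta>0$ there is an $h$ such that satisfiability of formulas with $t$ Boolean variables and clauses of size $h$ cannot be decided in $O(2^{(1-\delta)t})$ steps.

Both are unproved. The hypotheses on 3SUM and on all-pairs distances refuted in [3] are not assumed here.

We next describe a class of systems of inequalities that can be expressed as location problems. A *system* has $p$ disjoint bipartite graphs, called *layers*. Each layer has left nodes, right nodes and at least one edge. The unknowns are an edge $u_iv_i$ of layer $i$, with $u_i$ on the left, and a real number $x_i$, for $1\le i\le p$.

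A *left port* of layer $i$ is an integer-valued function $\alpha$ on its left nodes, and a *right port* is an integer-valued function $\beta$ on its right nodes. A *literal* is an inequality

$$x_i+\alpha(u_i)\le a\qquad\text{or}\qquad x_i+\beta(v_i)\ge b, \tag{1}$$

where $a$ and $b$ are integers. A *clause* is a nonempty set of literals using distinct ports, and it holds when at least one of its literals holds. The system is *satisfiable* if all its clauses can be made to hold.

We require that each layer have a *left bound* and a *right bound*. These are clauses consisting of a single literal, of the first and second kind in (1) respectively. Let $U\ge1$ be an integer at least as large as the absolute values of all port values and of all the constants $a$ and $b$. The bounds imply $|x_i|\le2U$. Rounding $x_i$ down preserves every true literal, so a satisfiable system has a solution with integer $x_i$.

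LEMMA 1: *From a system one can construct a network $N$ and an integer $\lambda$ such that the system is satisfiable if and only if the identity case of $PN(p)$ on $N$ has optimal value at most $\lambda$. Moreover:*

(a) *$N$ has $O(1)$ nodes for each layer node, port and clause. It has $O(1)$ edges for each layer edge, each literal, and each pair consisting of a port and a node in its domain. Any number of further leaves may be added.*

(b) *The lengths are positive integers of size $O(mU)$, and the construction takes $O(m)$ steps.*

(c) *If every layer is a matching, the feedback number of $N$ is less than the number of ports.*

PROOF: Add the clause consisting of the $p$ left-bound literals. This changes no solution and makes the network below connected. Form a network $N_0$ from the layers, with one additional node for each port and one for each clause, as follows.

1. Each layer edge $uv$ has length $6U$. Its point with *coordinate* $x$ is at distance $3U+x$ from $u$ along the edge.
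2. A left port $\alpha$ is joined to each left node $u$ of its layer by an edge of length $10U+\alpha(u)$. A right port $\beta$ is joined to each right node $v$ of its layer by an edge of length $10U-\beta(v)$.
3. A clause is joined to the port of each of its literals. The length is $17U-a$ for a literal of the first kind in (1), and $17U+b$ for one of the second kind.

Edges of type 2 have length at least $9U$, and edges of type 3 at least $16U$. For a clause $z$, let $D_z$ be the set of points of $N_0$ within distance $30U$ of $z$.

Consider a point of an edge $uv$ of layer $i$, with coordinate $|x|\le2U$. We claim that it lies in $D_z$ exactly when it satisfies a literal of $z$ belonging to layer $i$. A path from $z$ to the point uses an edge of type 3 and an edge of type 2. If it uses another edge of either type, its length is at least $16U+9U+9U>30U$. If it traverses a whole layer edge, its length is at least $16U+9U+6U+U>30U$. The remaining paths go from $z$ to a port, then to $u$ or $v$, and then along $uv$. Their lengths are

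$$30U+[x+\alpha(u)-a]\qquad\text{and}\qquad 30U+[b-x-\beta(v)]. \tag{2}$$

This proves the claim. In particular, a solution of the system gives $p$ points that together meet every $D_z$.

Conversely, suppose that $p$ points meet every $D_z$. Let $z$ be the left bound of layer $i$, with port $\alpha$. A path from $z$ of length at most $30U$ has at most $14U$ left on reaching $\alpha$, which is too little to reach another clause. It has at most $5U$ left on reaching a left node, which is too little to traverse any edge. Hence the only nodes in $D_z$ are $z$, $\alpha$ and left nodes of layer $i$. The corresponding statement holds for right bounds.

Two of these $2p$ sets have no node in common. They can therefore meet only inside an edge that joins a node of one to a node of the other. Such an edge exists only for the left and right bounds of the same layer, and it is an edge of that layer. The $p$ left sets are thus disjoint, as are the $p$ right sets, and each of the $p$ points lies in exactly one left set and one right set. It follows that there is one point inside an edge of each layer. It is reached from the left bound through $u$ and from the right bound through $v$. By (2) it satisfies both bounds, so its coordinate has absolute value at most $2U$. The claim now shows that the points satisfy every clause.

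Let $\Lambda$ be the total length of $N_0$. Form $N$ by attaching one or more leaves to each clause, by edges of length $\Lambda$, and put $\lambda=\Lambda+30U$. If $p$ points serve all nodes within distance $\lambda$, they still do so after any point on a leaf edge is moved to the adjacent clause. So we may assume the points lie in $N_0$. A point of $N_0$ is within $\Lambda$ of every node of $N_0$, and it is within $\lambda$ of a leaf at $z$ exactly when it lies in $D_z$. This proves the equivalence.

Statements (a) and (b) follow from the construction. For (c), delete every port but one. What remains consists of a star centered at that port, together with matching edges and leaf edges. Each matching edge has at most one end in the star, so there is no cycle. This proves the lemma.

## 3. The One-Facility Problem on Networks of Small Feedback Number

Suppose the single layer is a matching, and each left port is paired with a right port taking the same value on every edge. Each pair of ports can then require that $x$, shifted by an amount depending on the edge, belong to a prescribed set. There are about $n^2$ choices of an edge and a position, whereas each prescribed set can hold only about $n$ bits. The difficulty is to express a hard search through a fixed number of such conditions, all involving the same $x$. Polynomial interpolation provides a way.

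PROPERTY 2: *Assume* (H). *For no $\varepsilon>0$ can the identity case of $PN(1)$ be solved in $O(n^{2-\varepsilon})$ steps on networks of feedback number at most $27$, with integer lengths of size $O(n^2)$.*

PROOF: Take an instance of $C(8,3)$. By adding forbidden values, and at most doubling $q$ when $q$ is large, we may assume that $q$ is a prime greater than 8. Regard the values as elements of the field $F$ of integers modulo $q$.

Identify the indices $1,\dots,8$ with the points of the three-dimensional affine space over the field of two elements, so that $B_0=\{5,6,7,8\}$ is a plane. This space has 14 planes of four points each, and any three points lie in a plane. Hence an assignment $z\in F^8$ is a solution exactly when its restriction to every plane contains no forbidden pattern.

Let $\mathcal P$ be the set of polynomials over $F$ of degree at most three. For a plane $B$, let $I_B(z)$ be the unique member of $\mathcal P$ that takes the value $z_j$ at $j$ for each $j\in B$. The map $I_B$ is linear. Let $T_B$ be the set of $P\in\mathcal P$ for which the partial assignment $z_j=P(j)$, $j\in B$, contains no forbidden pattern. Then $z$ is a solution exactly when $I_B(z)\in T_B$ for every $B$.

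Let $Y$ be the set of the $q^4$ vectors in $F^8$ that vanish on $B_0$. Every $z$ can be written uniquely as

$$z=y+(P(1),\dots,P(8)),\qquad y\in Y,\quad P\in\mathcal P,$$

namely with $P=I_{B_0}(z)$. Interpolating the second summand on any plane returns $P$. The instance therefore has a solution if and only if there are $y\in Y$ and $P\in\mathcal P$ with

$$P+I_B(y)\in T_B\qquad\text{for all 14 planes }B. \tag{3}$$

We now replace polynomials by integers. Put $R=2q$. For $P\in\mathcal P$ with coefficients $P_0,\dots,P_3\in\{0,\dots,q-1\}$, let $\langle P\rangle=\sum_jP_jR^j$. For an integer $0\le t<R^4$, let $\pi(t)$ be the polynomial whose coefficients are the base-$R$ digits of $t$, reduced modulo $q$. No carry occurs in the sum $\langle P\rangle+\langle Q\rangle$. This sum is thus less than $R^4$, and

$$\pi(\langle P\rangle+\langle Q\rangle)=P+Q. \tag{4}$$

Define $c_B(y)=\langle I_B(y)\rangle$, so that $c_{B_0}=0$, and put

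$$A_{B_0}=\{\langle P\rangle:P\in T_{B_0}\},\qquad A_B=\{0\le t<R^4:\pi(t)\in T_B\}\quad(B\ne B_0).$$

Form a system whose one layer is a matching, with an edge for each $y\in Y$. For each plane $B$, take a left port and a right port, both having the value $c_B(y)$ on the edge $y$. The bounds are $x\le R^4-1$ and $x\ge0$, and they use the ports of $B_0$. For each $B$ and each integer $0\le t<R^4$ outside $A_B$, include the clause

$$x+c_B(y)\le t-1\qquad\text{or}\qquad x+c_B(y)\ge t+1.$$

For integer $x$, the bounds and the clauses for $B_0$ say that $x=\langle P\rangle$ for some $P\in T_{B_0}$. Given this, (4) shows that the clauses for any other $B$ say that $P+I_B(y)\in T_B$. The system is therefore satisfiable exactly when (3) has a solution.

There are 28 ports, $q^4$ layer edges and $O(q^4)$ clauses, and we may take $U=R^4$. The sets $A_B$ and the port values are computed in $O(q^4)$ steps. Lemma 1 gives a network with $n=\Theta(q^4)$ nodes, $O(n)$ edges, lengths $O(n^2)$ and feedback number at most 27. A procedure taking $O(n^{2-\varepsilon})$ steps, with $\varepsilon\le1$, would solve $C(8,3)$ in $O(q^{8-4\varepsilon})$ steps, contrary to (H). This completes the proof.

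A network of feedback number at most 27 has $O(n)$ edges. Property 1 solves it in $O(n^2\log^2n)$ expected steps for arbitrary costs, so under (H) the exponent 2 is exact.

A weaker obstacle appears with far fewer additional nodes.

REMARK 1: *Let $\gamma\ge1$. Suppose the identity case of $PN(1)$ with polynomially bounded integer lengths can be solved in $O(n^\gamma)$ steps for feedback number at most three. Then 3SUM for $n$ polynomially bounded integers can be solved in $O(n^\gamma+n\log n)$ steps.*

Indeed, let $A$, $B$ and $C$ be sets of integers, and ask whether $a+c=b$ for some $a\in A$, $b\in B$ and $c\in C$. Take a matching with one edge for each $c$, a pair of ports with value $0$, and a pair with value $c$. The condition $x\in A$ is expressed by $x\ge\min A$, by $x\le\max A$, and by the clause "$x\le a$ or $x\ge a'$" for each two consecutive members $a<a'$ of $A$. The condition $x+c\in B$ is expressed in the same way. Lemma 1 applies with four ports.

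## 4. Minimax Problems on a General Network

We now allow dense layers and several facilities. Some variables of $C(G,h)$ will be represented by the choice of edges, and the others by digits of the coordinates $x_i$. Fixing the leading digits of $x_i$ confines it to an interval, so it matters how early each variable appears among these digits.

A *layout* for $p$ and $h$ consists of $p$ sequences of a common length $s$, formed from $G_0$ distinct *position variables*. A variable may occur more than once. Following [13], we say that the layout has *width* $w\ge s$ if the following conditions hold.

(i) For any $h$ or fewer position variables, there are prefixes of the sequences, of total length at most $w$, that together contain them.

(ii) For any two occurrences of one variable, there are prefixes of total length at most $w$ that together contain both occurrences.

LEMMA 2: *Fix such a layout and a real number $1\le\kappa\le2$, and put $G=G_0+p\lfloor\kappa w\rfloor$. An instance of $C(G,h)$ can be reduced in $O(n^\kappa)$ steps to the identity case of $PN(p)$ on a network with $n=\Theta(q^{w+h})$ nodes, at most $2n^\kappa$ edges, and integer lengths $O(n^3)$. If $\kappa=1$, the feedback number is less than $2p(w+1)$.*

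PROOF: Put $\mu=\lfloor\kappa w\rfloor$, so that $w\le\mu\le2w$. Use $G_0$ of the variables as position variables, and give each layer $\mu$ of the others, called its *edge variables*.

The left nodes of a layer are the assignments to its first $w$ edge variables. The right nodes are the assignments to its last $w$. Join a left and a right node when they agree on their common variables. The $q^\mu$ edges correspond to the assignments to the edge variables, and each of these variables is determined by the left end or by the right end. If $\kappa=1$, the layer is a matching.

Put $L=q^s$. Give each layer a left and a right port of value zero, with the bounds $x_i\le L-1$ and $x_i\ge0$. We need only consider integer $x_i$. Read its $s$ digits in base $q$, most significant first, as values for the entries of sequence $i$. The statement that $x_i$ does not begin with a given nonempty string of digits has the form

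$$x_i\le a\qquad\text{or}\qquad x_i\ge b. \tag{5}$$

For each edge variable $y$ of layer $i$, choose a side that determines it, and introduce two ports on that side, with values $Ly$ and $-Ly$. Since $0\le x_i\le L-1$, the statement $y\ne c$ is equivalent on the left side to

$$x_i+Ly\le Lc-1\qquad\text{or}\qquad x_i-Ly\le-Lc-1, \tag{6}$$

and on the right side to

$$x_i+Ly\ge L(c+1)\qquad\text{or}\qquad x_i-Ly\ge-L(c-1). \tag{7}$$

There are two further families of clauses.

First, for any two occurrences of a position variable, choose prefixes as in (ii). For each way of filling these prefixes with digits that gives the two occurrences different values, use (5) to require that some $x_i$ differ from its prefix. These clauses say that the digits define a single value for each position variable.

Second, for each forbidden pattern, choose prefixes as in (i) containing its position variables. Consider each way of filling the prefixes that agrees with the pattern. Use (5), (6) and (7) to require that some $x_i$ differ from its prefix, or that some edge variable in the pattern differ from its value there. Empty prefixes contribute no literals. Given the first family, these clauses hold exactly when the assignment contains no forbidden pattern.

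The system is thus satisfiable exactly when the instance has a solution. It has $2p(\mu+1)$ ports and $O(q^{w+h})$ clauses of bounded size, and we may take $U=q^{s+1}$. Lemma 1 gives a network with $O(q^{w+h})$ nodes and $O(q^{w+h}+q^\mu)$ edges. Add leaves until the number $n$ of nodes is a sufficiently large constant multiple of $q^{w+h}$. There are then at most $2n^\kappa$ edges. Since $U=O(n)$, the lengths are $O(n^3)$. The last assertion follows from Lemma 1(c). This proves the lemma.

Two families of layouts are needed, each indexed by a positive integer $g$.

In the first, the sequences consist of $g$ variables each, with no variable repeated. Here $G_0=pg$, and $w=\min\{p,h\}\,g$ is a width.

The second, for $p=h=3$, is that of [18]. It has $G_0=3g$ and the sequences

$$a_1\cdots a_g\,b_g\cdots b_1,\qquad b_1\cdots b_g\,c_g\cdots c_1,\qquad c_1\cdots c_g\,a_g\cdots a_1.$$

We verify that $w=2g+1$ is a width. The two occurrences of a variable with subscript $j$ are in places $j$ and $2g+1-j$, which gives (ii). Variables using at most two of the three letters all lie in one sequence. For three variables $a_i,b_j,c_l$, cyclic symmetry allows us to assume that $j$ is the largest subscript. The first $2g+1-j$ entries of the first sequence contain $a_i$ and $b_j$, and the first $l\le j$ entries of the third contain $c_l$. This gives (i).

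PROPERTY 3: *Fix $1\le\kappa\le2$ and $\varepsilon>0$. In each of the following cases, the identity case of $PN(p)$ cannot be solved in $O(n^{\kappa p+\tau-\varepsilon})$ steps on networks with at most $2n^\kappa$ edges and integer lengths $O(n^3)$:*

(a) *$p=1$ or $2$ and $\tau=1$, assuming either* (S) *or* (H);

(b) *$p=3$ and $\tau=3/2$, assuming* (H);

(c) *$p\ge4$ and $\tau=p/3$, assuming* (H).

*For $\kappa=1$, the conclusion holds even for networks of feedback number at most some $k$ depending only on $p$ and $\varepsilon$.*

PROOF: Suppose such a procedure exists. We may assume $\varepsilon<1$. Put

$$\delta=\frac{\varepsilon}{2(\kappa p+\tau)}<\frac14.$$

Under (H), let $h=3$. Under (S), let $h\ge3$ be a clause size supplied by the hypothesis for this $\delta$.

Use the first family of layouts in cases (a) and (c), and the second in case (b). In each case $w\to\infty$ and $G_0/w\to\tau$ as $g\to\infty$. By Lemma 2, the procedure solves $C(G,h)$ in $O(q^E)$ steps, where

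$$E=(w+h)(\kappa p+\tau-\varepsilon),\qquad G=G_0+p\lfloor\kappa w\rfloor.$$

The cost of the reduction is included, because $\kappa p+\tau-\varepsilon\ge\kappa$. As $g\to\infty$, the ratio $E/G$ tends to $1-2\delta$. Fix $g$ so large that $E\le(1-\delta)G$ and $G>2h$. When $h=3$, this contradicts (H).

Under (S), take a formula with $t$ Boolean variables and clauses of size $h$. Divide its variables into $G$ groups, and regard each group as one variable with $q=2^{\lceil t/G\rceil}$ values. Each clause of the formula involves at most $h$ groups. Forbid every assignment to those groups that falsifies it. The list is made in $q^ht^{O(1)}$ steps, and satisfiability is then decided in $O(q^{(1-\delta)G})=O(2^{(1-\delta)t})$ steps. This contradicts (S).

For $\kappa=1$, the procedure is applied only to networks of feedback number less than $2p(w+1)$, and $w$ was chosen from $p$ and $\varepsilon$. This completes the proof.

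For $p\le3$ the exponents in Properties 1 and 3 coincide. Under the stated hypotheses, the bounds $mn$, $m^2n$ and $m^3n^{3/2}$ are therefore optimal up to factors $n^{o(1)}$ at every density. Nonlinear costs do not raise these exponents, and identity costs do not lower them.

Property 8 of [12] expresses the optimum of $PN(1)$ as the least of the optima on the spanning trees of $N$. In the identity case, the optimum on a tree is half its diameter. The least diameter of a spanning tree is thus twice the optimum of $PN(1)$; see also [15]. This gives the following consequence.

COROLLARY: *Let $\varepsilon>0$, and let the lengths be polynomially bounded integers. Under either* (S) *or* (H), *a spanning tree of minimum diameter cannot be found in $O(n^{3-\varepsilon})$ steps. Under* (H), *it cannot be found in $O(n^{2-\varepsilon})$ steps on networks of feedback number at most $27$.*

By [3], the first assertion, and the case $p=1$, $\kappa=2$ of Property 3, remain true when all distances between nodes are supplied with the input.

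For $p\ge4$, the exponent of $n$ that multiplies $m^p$ is not determined here. Under (H) it lies between $p/3$ and $p/2$. The proof of Property 3 gives some evidence for the larger value. With $h=2$, the first family of layouts has $G_0/w=p/2$. Any polynomial improvement on $m^pn^{p/2}$ would therefore find cliques of some fixed size $G$ in $O(q^{(1-\delta)G})$ steps, through a reduction that uses no matrix multiplication. The known clique algorithms of that speed all use fast matrix multiplication. On the other hand, by the proof of Property 1, a tight unrestricted lower bound would also give one for Klee's measure problem in dimension $p$, the question raised in [13].

Finally, the number 27 in Property 2 is not claimed to be the least possible. All the lower bounds concern exact solutions, and no assertion is made about approximate ones.
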